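# Approximate Integer Decompositions for Maximal 0-1 Skew Supermodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri and Shepherd proved that the cut relaxation of a $\{0,1\}$ requirement function has the 2-approximate integer decomposition property when the function is proper or downward monotone. They conjectured the same for all $\{0,1\}$ skew supermodular functions. We prove the conjecture for every such function that is maximal in the sense of Goemans and Williamson, with no assumption of symmetry or monotonicity. This follows from a packing theorem: if an uncrossable family has the disjointness property, and an Eulerian graph crosses each of its members at least $2k$ times, then the graph contains $k$ edge-disjoint covers of the family. We also obtain the factor 2 for integer-valued downward monotone functions, provided a solution may use several copies of an edge. The conjecture remains open for functions that are not maximal.

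**Keywords:** network design, uncrossable family, integer decomposition, splitting-off.

## 1 Introduction

This article is about packing edge-disjoint solutions to cut covering problems, and about the decompositions of fractional solutions that such packings give. We call a multi-graph *Eulerian* if all its degrees are even. Our starting point is the following extension of the corollary of Nash-Williams and Tutte on disjoint spanning trees.

**Theorem 1.1 (Chekuri and Shepherd [4])** *Suppose each of the node pairs $s_1t_1,\dots,s_pt_p$ is joined by $2k$ edge-disjoint paths in an Eulerian graph $G$. Then $G$ has $k$ edge-disjoint forests, each of which connects all the pairs.*

An edge set *covers* a family $\mathcal G$ of node sets if it meets the cut $\delta(A)$ for every $A\in\mathcal G$. Theorem 1.1 concerns the family of sets that separate some pair. That family is closed under complementation and has two further properties.

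- It is *uncrossable*: if $A,B\in\mathcal G$, then $A\cap B,A\cup B\in\mathcal G$ or $A-B,B-A\in\mathcal G$.
- It has the *disjointness property*: the union of two disjoint non-members is a non-member.

We show that these two properties suffice.

**Theorem 1.2 (The Cover Packing Theorem)** *Let $G=(V,E)$ be an Eulerian graph and let $\mathcal G$ be an uncrossable family on $V$ with the disjointness property. If $|\delta(A)|\ge 2k$ for every $A\in\mathcal G$, then $G$ has $k$ edge-disjoint forests, each of which covers $\mathcal G$.*

The next subsections explain the consequences for network design.

### 1.1 Approximate Integer Decomposition Properties

Let $f$ be a nonnegative integer requirement function on a family $\mathcal F$ of subsets of $V$. The cut relaxation is

$$P(G,f)=\{x\in[0,1]^E : x(\delta(A))\ge f(A)\text{ for all }A\in\mathcal F\}.$$

A nonnegative integer vector is *$f$-connected* if it satisfies the cut inequalities. Following [4], the relaxation has the *$\alpha$-approximate integer decomposition property* if, whenever $x\in P(G,f)$ and $kx$ is integral, $\alpha kx$ dominates a sum of $k$ $f$-connected vectors.

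This asks for more than an integrality gap of $\alpha$. A gap bound shows that $\alpha x$ dominates a convex combination of solutions [3], but it gives no control over the coefficients. Sampling $k$ solutions independently from the combination can overload individual edges by a factor that grows with the size of the graph.

### 1.2 Constrained Forest Problems and Maximal Functions

The function $f$ is *skew supermodular* if for all $A,B\in\mathcal F$, at least one of the pairs $\{A\cap B,A\cup B\}$ and $\{A-B,B-A\}$ lies in $\mathcal F$ and has total requirement at least $f(A)+f(B)$. The integrality gap is then at most 2. This was shown by Williamson, Goemans, Mihail and Vazirani [18] for $\{0,1\}$ functions and by Jain [12] in general.

**Conjecture 1.3 ([4, Conjecture 1.4])** *For every $\{0,1\}$ skew supermodular function $f$, the relaxation $P(G,f)$ has the 2-approximate integer decomposition property.*

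#### 1.2.1 Results and Terminology

We put $f(A)=0$ for $A\notin\mathcal F$, and we take $f(\emptyset)=0$. A $\{0,1\}$ function is *maximal* if $f(A\cup B)\le\max\{f(A),f(B)\}$ for all disjoint $A,B\subseteq V$. It is *proper* if it is also symmetric and $f(V)=0$ [10]. A function is *downward monotone* if $f(A)\ge f(B)$ whenever $\emptyset\ne A\subseteq B$.

The main theorem of [4] proves Conjecture 1.3 for proper functions and, by a separate argument, for downward monotone functions. Functions of both kinds are maximal, and their supports are uncrossable. We prove the conjecture for all maximal functions.

**Theorem 1.4** *Let $f$ be a $\{0,1\}$ function that is skew supermodular and maximal. If $x\in P(G,f)$ and $kx$ is integral, then there are $f$-connected vectors $h_1,\dots,h_k\in\{0,1\}^E$ with $\sum_i h_i\le 2kx$.*

*Suppose further that an oracle decides, for given $X\subseteq Z\subseteq V$, whether $f(A)=1$ for some $A$ with $X\subseteq A\subseteq Z$. Then the vectors can be found in time polynomial in the size of $G$ and in $k$.*

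The running time here depends on $k$, whereas the algorithms of [4] for their two classes depend on $\log k$.

Here are two problems to which the theorem applies. In general their families are neither symmetric nor downward monotone.

*Facilities with service levels.* Each node $v$ offers a level $a(v)$ and requires a level $b(v)$. Its component must contain a node that offers at least $b(v)$. A nonempty set must be covered when its largest requirement exceeds its largest offer. The disjointness property is immediate. Given two such sets, choose a node of largest requirement in each. The union of the sets is always in the family. If a chosen node lies in both sets, then the intersection is in the family too. Otherwise both differences are.

*A Steiner tree together with large clusters.* A terminal set $S$ must be connected to a root, and every component that avoids the root must have at least $q$ nodes. A nonempty set avoiding the root must be covered when it meets $S$ or has fewer than $q$ nodes. Both properties follow by distinguishing which of the sets involved meet $S$.

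The factor 2 in Theorem 1.4 is best possible, as spanning trees of a long cycle with $x\equiv 1/2$ show. Maximality alone gives no constant factor. To see this, take a star with $n$ leaves, and let $f(A)=1$ when $A$ contains the centre and misses at least $q$ leaves. This function is maximal and $x\equiv 1/q$ is feasible, yet every integer solution has at least $n-q+1$ edges.

Chekuri and Shepherd also ask about integer-valued requirements. We extend the downward monotone half of their theorem to this setting.

**Theorem 1.5** *Let $f$ be a nonnegative integer-valued downward monotone function. Let $x\ge0$ satisfy $x(\delta(A))\ge f(A)$ for all $A$, and let $kx$ be integral. Then there are $f$-connected vectors $h_1,\dots,h_k\in\mathbb Z_+^E$ with $\sum_i h_i\le 2kx$. The entries of $h_i$ may exceed 1.*

#### 1.2.2 Further Related Work

The closest earlier result is the theorem of [4] just described. Frank, Király and Kriesell [9] had treated Steiner trees in Eulerian graphs. For intersecting families, Conjecture 1.3 follows by bi-directing the edges and applying Frank's extension [7] of Edmonds' branching theorem [6]. We know of no earlier constant-factor decomposition for the full class in Theorem 1.4.

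Subsequent work on packing has mainly sought to remove the parity assumption. Connectivity $5k+4$ suffices for $k$ Steiner trees [5]. Zeng [19], repairing an argument of Lau (see [13]), shows that $32k$ suffices for $k$ Steiner forests. Minimum-cost covers of families with the disjointness property are studied by Nutov [14], Nutov and Vaknin [15], and Zhao and Xiao [20]. These families include group Steiner instances, of which the star above is one.

Several of our ingredients are adapted from earlier work.

- Lemma 2.2 is the usual splitting-off argument for Eulerian digraphs [8, 11], in a form for set families (compare [2]).
- Theorem 3.1 extends to nested root sets the Eulerian, uniform-demand case of a theorem of Bang-Jensen, Frank and Jackson [1]. Its proof splits off a node and redistributes the entering arcs when the node is restored, as in Post and Swamy [16].
- Raising a small cut to a prescribed value with artificial edges is a device from Steiner forest packing [13, 19].
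- The proof of Theorem 1.5 refines the contraction of minimal deficient sets in [4].

The main new steps are Lemma 4.1 and the procedure of Section 4.2, which builds suitable nested root sets from the family.

## 2 Preliminaries

Throughout, $k\ge1$. We write $d(X)=|\delta(X)|$, and $X+v$ for $X\cup\{v\}$. A set *splits* $Y$ if it contains some but not all nodes of $Y$. An edge or loop is *inside* $X$ if all its ends are in $X$. We use the standard relations

$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\tag{1}$$

$$d(X)+d(Y)= d(X-Y)+d(Y-X)+2e(X\cap Y,\,V-(X\cup Y)),\tag{2}$$

where $e(\cdot,\cdot)$ counts the edges between two sets.

Given a family $\mathcal G$ as in Theorem 1.2, we follow [4] in calling its members *good* and all other sets *bad*. Every set with $d(X)<2k$ is bad, including $\emptyset$ and $V$. The disjointness property and uncrossability give, respectively, the following two rules.

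- **(R1)** If $A$ is good and $X\subseteq A$ is bad, then $A-X$ is good.
- **(R2)** If $A$ and $B$ are good and $A-B$ is bad, then $A\cup B$ is good.

**Claim 2.1** *If every component of $(V,H)$ is bad, then $H$ covers $\mathcal G$.*

**Proof:** A set that $H$ does not cross is a disjoint union of components, so it is bad. ∎

A digraph is *Eulerian* if in-degree equals out-degree at each node. The number $\rho(X)$ of arcs entering $X$ is then $d(X)/2$. *Splitting off* the arcs $uv$ and $vw$ replaces them by the arc $uw$, which may be a loop.

**Lemma 2.2** *Let $D$ be an Eulerian digraph, and let $\mathcal H$ be an uncrossable family with $\rho(X)\ge k$ for all $X\in\mathcal H$. Let $v$ be a node without loops such that adding $v$ to a set, or removing it, never affects membership in $\mathcal H$. Then all arcs at $v$ can be split off in pairs while keeping $\rho(X)\ge k$ on $\mathcal H$.*

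**Proof:** Add to $\mathcal H$ the complements of its members. For any two members $X,Y$, the enlarged family contains both $X\cap Y$ and $V-(X\cup Y)$, or both $X-Y$ and $Y-X$. Indeed, this holds for original members, and complementing $X$ or $Y$ only interchanges the two alternatives.

It suffices to split off one pair and repeat. Fix an arc $vw$. Splitting it off with $uv$ decreases $d(X)$ by 2 if the cut of $X$ separates $v$ from both $u$ and $w$, and otherwise leaves $d(X)$ unchanged. Call $X\in\mathcal H$ *dangerous* if $w\in X$, $v\notin X$ and $d(X)=2k$. We need an arc $uv$ with $u$ in no dangerous set.

If $X$ and $Y$ are dangerous, the arc $vw$ and (2) give $d(X-Y)+d(Y-X)\le 4k-2$. Hence $X\cap Y$ and $X\cup Y$ are in $\mathcal H$, and by (1) the set $X\cup Y$ is dangerous. So if there are dangerous sets, one of them, say $X$, contains all the others.

Suppose $X$ contains the tail of every arc entering $v$. Since it also contains $w$, more than half of the arcs at $v$ have their other end in $X$. Then $d(X+v)<2k$, although $X+v\in\mathcal H$. This is a contradiction. ∎

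## 3 Packing with Nested Root Sets

The results of this section do not involve the family $\mathcal G$.

### 3.1 A Directed Packing Theorem

Give each node $u$ of a digraph an integer *height* $\eta(u)$. Let $T$ be a set of *terminals*, each with an integer *demand* $\tau(t)>\eta(t)$, and put $L(t)=\{u:\eta(u)<\tau(t)\}$.

**Theorem 3.1** *Let $D$ be an Eulerian digraph in which $\rho(X)\ge k$ whenever $t\in T$ and $t\in X\subseteq L(t)$. Then there are disjoint arc sets $D_1,\dots,D_k$ such that, in each $D_i$, every terminal $t$ is reachable from a node of height at least $\tau(t)$.*

**Proof:** We use induction on the number of nodes. There is nothing to prove if $T=\emptyset$. Otherwise let $\tau^*$ be the smallest demand. If some non-terminal has height less than $\tau^*$, let $v$ be such a node. If not, let $v$ be a terminal of demand $\tau^*$. In both cases $v\in L(t)$ for every terminal $t$. Delete the loops at $v$, and define

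$$\mathcal H=\{X: t\in X\subseteq L(t)\text{ for some }t\in T-v\}.$$

Membership in $\mathcal H$ does not depend on $v$. To check that $\mathcal H$ is uncrossable, let $t\in X\subseteq L(t)$ and $t'\in Y\subseteq L(t')$, where $L(t)\subseteq L(t')$. Then $X\cup Y\in\mathcal H$. If $X\cap Y$ contains $t$ or $t'$, it is in $\mathcal H$ as well. Otherwise both differences are in $\mathcal H$.

Split off all arcs at $v$ using Lemma 2.2, and delete $v$. Call the arcs so created *new*. Induction, with terminal set $T-v$, gives arc sets $D_1',\dots,D_k'$. If $v$ is a non-terminal, we finish by replacing each new arc with its two original arcs.

Suppose then that $v$ is a terminal. At least $k$ arcs enter $v$ in $D$. The tail of each is either another terminal or a node of height at least $\tau^*$. Consequently:

$(*)$ In each $D_i'$, the tail of every arc entering $v$ is reachable from a node of height at least $\tau^*$.

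First consider an index $i$ for which $D_i'$ contains a new arc. Among all paths in $D_i'$ that end at the tail of a new arc of $D_i'$, including paths with no arcs, choose one whose first node is as high as possible. Subject to that, choose it shortest. Call this path $Q$, and let $uw$ be a new arc of $D_i'$ at whose tail it ends. By its choice, $Q$ contains no new arc.

Form $D_i$ by replacing every new arc $u'w'$ of $D_i'$ with its second half $vw'$, and then adding the first half $uv$ of $uw$. The path $Q$ followed by $uv$ reaches $v$, and by $(*)$ it starts at height at least $\tau^*$.

Suppose the path that served another terminal in $D_i'$ used a new arc. Its first node is no higher than that of $Q$. Let $u'w'$ be its last new arc. Then $Q$, $uv$, $vw'$ and the remainder of the old path serve that terminal in $D_i$.

Each index treated so far has used exactly one arc entering $v$. We can therefore give a distinct unused entering arc to each remaining index $i$, and add it to $D_i'$. By $(*)$, this serves $v$. The resulting sets are disjoint. ∎

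### 3.2 Markings

We now transfer Theorem 3.1 to an undirected Eulerian graph $G=(V,E)$.

A *marking* is a sequence $M_1,\dots,M_\ell$ of disjoint sets of *marks*. Each mark is either an edge of $G$ or an artificial loop attached to a node. We call $M_r$ the marks of *round* $r$. For $X\subseteq V$ and $0\le r\le\ell$, let

$$d_r(X)=d(X)+2\,\bigl|\{e\in M_1\cup\dots\cup M_r: e\text{ is inside }X\}\bigr|.$$

If the marks of the first $r$ rounds are subdivided by new nodes, then $d_r(X)$ is the size of the cut of $X$. So $d_r$ is even, satisfies (1), and satisfies

$$d_r(X)+d_r(Y)\ge d_r(X-Y)+d_r(Y-X).\tag{3}$$

A set $X$ is *$r$-deficient* if $d_r(X)<2k$, and *$r$-tight* if $d_r(X)=2k$. A node is *$r$-secure* if it lies in no $r$-deficient set. A secure node remains secure in later rounds. No node is $0$-secure, since $d(V)=0$.

**Lemma 3.2** *For every marking there are disjoint sets $H_1,\dots,H_k$ of edges and artificial loops such that the following hold for all $i$ and $r$.*

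*(a) A component of $(V,H_i)$ that contains an $r$-secure node has a mark of round at most $r$ among its edges.*

*(b) Let $K$ be $r$-tight and let $y\in K$ be $r$-secure. Then the component of $y$ in $(V,H_i)$ contains all $r$-secure nodes of $K$. It also contains every mark in $H_i$ that has round at most $r$ and is inside $K$.*

**Proof:** Add the artificial loops, subdivide each mark $e$ by a node $z_e$, and take an Eulerian orientation of the resulting graph. Give $z_e$ height $-r$ if $e\in M_r$, and give the nodes of $V$ height $-\ell-1$. The terminals are the $\ell$-secure nodes. A terminal $t$ has demand $-r(t)$, where $r(t)$ is the least $r$ for which $t$ is $r$-secure.

The set $L(t)$ consists of $V$ and the subdivision nodes of rounds after $r(t)$. If $t\in X\subseteq L(t)$, the cut of $X$ has size at least $d_{r(t)}(X\cap V)\ge2k$. So Theorem 3.1 applies and gives $D_1,\dots,D_k$.

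Put an unmarked edge in $H_i$ if its arc is in $D_i$. Put a mark $e$ in $H_i$ if the arc leaving $z_e$ is in $D_i$. These sets are disjoint. If a directed path of $D_i$ ends at $t\in V$, then the component of $t$ in $(V,H_i)$ contains all nodes of $V$ on the path, and all marks whose subdivision nodes are on it.

In each $D_i$, every $r$-secure node is the end of a path that starts at a subdivision node of round at most $r$. This proves (a).

For (b), let $\widehat K$ consist of $K$ and the nodes $z_e$ for which $e$ is inside $K$ and has round greater than $r$. The cut of $\widehat K$ has size $d_r(K)=2k$. So exactly $k$ arcs enter $\widehat K$, and their heads are in $K$.

In every $D_i$, the path to $y$ starts outside $\widehat K$. Hence each $D_i$ contains exactly one entering arc. The paths in $D_i$ to all $r$-secure nodes of $K$ use this arc, which proves the first assertion. If $e\in H_i$ is a mark inside $K$ of round at most $r$, then the arc leaving $z_e$ is that entering arc. Thus $z_e$ is on the path to $y$, which proves the second assertion. ∎

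The next lemma shows how to add one round to a marking.

**Lemma 3.3** *Let $M_1,\dots,M_{r-1}$ be a marking and let $y\in Y\subseteq L\subseteq V$. Suppose one of the following holds.*

*(i) $Y=\{y\}$, and no $(r-1)$-deficient subset of $L$ contains $y$.*

*(ii) Some $(r-1)$-deficient subset of $L$ contains $y$, and every $(r-1)$-deficient subset of $L$ that meets $Y$ contains $Y$.*

*Then we can choose $M_r$, consisting of edges of $\delta(L)$ and, in case (ii) only, loops at $y$, with these properties. All nodes of $Y$ are $r$-secure. Each mark of $M_r$ is inside an $r$-tight set containing $y$. In case (ii), $Y$ is contained in an $r$-tight set.*

**Proof:** Write $d'$ for the cut function as marks are added.

In case (ii), choose $K$ to minimize $d_{r-1}(K)$ subject to $y\in K\subseteq L$. Then $K$ is deficient, so $Y\subseteq K$. Add $k-d_{r-1}(K)/2$ loops at $y$. Now $d'(K)=2k$, and every subset of $L$ containing $y$ has value at least $2k$. A subset of $L$ that meets $Y$ and avoids $y$ was not deficient to begin with. Thus

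$$d'(X)\ge2k\quad\text{for every }X\subseteq L\text{ that meets }Y.\tag{4}$$

In case (i), (4) holds without adding loops.

If all edges of $\delta(L)$ were marked, we would have $d'(X)=d'(X\cap L)+d'(X-L)$ for every $X$. By (4), $y$ would then be secure. Complete $M_r$ with an inclusion-minimal set of previously unmarked edges of $\delta(L)$ that makes $y$ secure. By minimality and parity, each of these edges is inside an $r$-tight set containing $y$. This settles case (i).

In case (ii), none of these edges is inside $K$. So $K$ is $r$-tight, it contains $Y$, and the loops are inside it. Suppose an $r$-deficient set $X$ meets $Y$. By (1) and (4),

$$d_r(X\cup K)\le d_r(X)+d_r(K)-d_r(X\cap K)\le d_r(X)<2k.$$

This contradicts the security of $y$. ∎

We call $y$ the *target* of the round. The round is *open* in case (i), and it *closes* $Y$ in case (ii).

## 4 Skew Supermodular Functions

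In Sections 4.1 and 4.2 we fix $G$ and $\mathcal G$ as in Theorem 1.2. Our aim is a marking for which all components given by Lemma 3.2 are bad.

The idea is to look at the earliest mark in a component. The component must also contain the target of that mark's round. We choose the rounds so that no good set which could occur as such a component contains both.

### 4.1 An Absorption Lemma

Two good sets that intersect need not have a good union. The following lemma gives a condition under which they do.

**Lemma 4.1** *Let $X_1,\dots,X_n$ ($n\ge0$) be disjoint nonempty sets, called blocks, such that each $W_j=X_1\cup\dots\cup X_j$ is bad. Let $W=W_n$, and let $t\notin W$ be a node for which $W+t$ is good. If $B$ is good, contains $t$ and splits no block, then $B\cup W$ is good.*

**Proof:** Suppose $B\cup W$ is bad, and put $W_0=\emptyset$. Consider the good sets $B'$ that split no block and satisfy $B'-W=B-W$. The set $B$ is one of them. Choose such a $B'$ and an index $j$ with $B'\cap W_j=\emptyset$, taking $j$ as large as possible.

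The union of the good sets $W+t$ and $B'$ is $B\cup W$, which is bad. By (R2), their difference $Q=(W+t)-B'=W-B'$ is good. Since $W$ is bad, we have $j<n$. The choice of $j$ then gives $X_{j+1}\subseteq B'$.

We claim that $W-W_j$ is bad. Otherwise $Q$ and $W-W_j$ are good sets, and $Q-(W-W_j)=W_j$ is bad. Then (R2) would make their union $W$ good.

By (R1), the set $W_j+t=(W+t)-(W-W_j)$ is therefore good. Since $(W_j+t)-B'=W_j$ is bad, (R2) shows that $B'\cup W_j$ is good. This set contains the bad set $W_{j+1}$. Removing $W_{j+1}$ by (R1), we find that $B'-X_{j+1}$ is good. It splits no block and avoids $W_{j+1}$, contrary to the choice of $j$. ∎

We also need a supply of bad sets.

**Lemma 4.2** *For any marking and any $r$, a union of $r$-deficient sets is bad.*

**Proof:** Write the set as a union of $r$-deficient sets of minimum total size. If two of them, $X$ and $Y$, intersect, then by (3) one of $X-Y$ and $Y-X$ is $r$-deficient. Using it in place of $X$ or $Y$, respectively, lowers the total size. So the sets are disjoint. Each is bad because $d\le d_r$, and hence so is their union. ∎

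### 4.2 Maximal Functions

We build the marking by a procedure. The words *deficient* and *secure* refer to the marks chosen so far, and $Z$ is the current set of nodes that are not secure.

**The stack.** The procedure keeps a stack of disjoint nonempty sets $Y_1,\dots,Y_m$. Write $N_j=Y_1\cup\dots\cup Y_j$, $N_0=\emptyset$ and $N=N_m$. We maintain two invariants for each $j$.

- **(I1)** $N_j$ is a union of deficient sets.
- **(I2)** Every deficient subset of $N_j$ that meets $Y_j$ contains $Y_j$.

In particular $N\subseteq Z$, and each $N_j$ is bad by Lemma 4.2.

When $Y_j$ is pushed, we classify it as follows. Starting from $N_{j-1}$, add nodes of $Y_j$ one at a time for as long as some node can be added with the set remaining bad. If all of $Y_j$ is added, call $Y_j$ *loose*. Otherwise call it *tied*. In the tied case we stop at a bad set $S_j$, with $N_{j-1}\subseteq S_j\subsetneq N_j$, such that $S_j+y$ is good for every $y\in N_j-S_j$.

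This divides $N$ into blocks as in Lemma 4.1. Each tied set is one block. The nodes of a loose set are singleton blocks, in the order in which they were added.

Call a set *admissible* if it is good, is contained in $Z$, and splits no tied set on the stack. Any good set between $N$ and $Z$ is admissible.

**The procedure.** Start with no marks and an empty stack. Repeatedly carry out whichever of the following two cases applies.

**Case A: no admissible set contains $N$.** If the stack is empty, stop. If $Y_m$ is loose, pop it.

Suppose $Y_m$ is tied. We claim that no admissible set contains $Y_m$. If $B$ does, choose $y\in N-S_m$, so that $y\in Y_m\subseteq B$. Apply Lemma 4.1 with $W=S_m$ and $t=y$. The blocks are those of $N_{m-1}$, followed by the single nodes of $S_m-N_{m-1}$. The lemma shows that $B\cup S_m$ is good. This set lies between $N$ and $Z$, contrary to the assumption of Case A.

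By (I1) and (I2), Lemma 3.3(ii) applies with $Y=Y_m$, $L=N$ and any target in $Y_m$. Add a round closing $Y_m$, and pop $Y_m$.

**Case B: some admissible set contains $N$.** Start with $W=N$. Add single nodes to $W$ for as long as this can be done with $W$ remaining bad and contained in an admissible set. At the end,

$$\text{if }y\notin W\text{ and }W+y\text{ is contained in an admissible set, then }W+y\text{ is good.}\tag{5}$$

Define

$$U=W\cup\{y\in Z-W: W+y\text{ is good}\}.$$

The bad set $W$ is properly contained in an admissible set, so by (5) we can choose $t\in U-W$. The set $W+t$ is admissible. Moreover,

$$\text{if }B\text{ is admissible and meets }U-W,\text{ then }B\cup W\text{ is admissible and }B\subseteq U.\tag{6}$$

To see this, apply Lemma 4.1 at a node of $B\cap(U-W)$. The blocks are those of $N$, followed by the single nodes of $W-N$. The lemma shows that $B\cup W$ is good, and this set lies between $N$ and $Z$. Then (5) gives $B\subseteq U$.

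There are two subcases.

*B1: no deficient subset of $U$ contains $t$.* Add an open round with target $t$ and $L=U$, using Lemma 3.3(i).

*B2: some deficient subset of $U$ contains $t$.* Choose a deficient set $K\subseteq U$ for which $Y=K-N$ is nonempty and inclusion-minimal. Then $N\cup Y=N\cup K$ is a union of deficient sets. By minimality, every deficient subset of $N\cup Y$ that meets $Y$ contains $Y$.

If an admissible set contains $N\cup Y$, push $Y$.

Otherwise $Y\not\subseteq W$, because $W+t$ is admissible. So $Y$ meets $U-W$. If an admissible set $B$ contained $Y$, then by (6) the set $B\cup W$ would be an admissible superset of $N\cup Y$. Hence no admissible set contains $Y$. Add a round closing $Y$, using Lemma 3.3(ii) with $L=N\cup Y$ and any target in $Y$. Leave the stack unchanged.

**Lemma 4.3** *The procedure maintains (I1) and (I2) and stops after $O(|V|^2)$ steps. Every tied set that is pushed is closed in a later round. At the end, $Z$ contains no good set. Each round satisfies the following, where admissibility refers to the moment just before the round.*

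*(a) If the round is open, no admissible set contains its target and has one of its marks inside.*

*(b) If the round closes $Y$, no admissible set contains $Y$.*

**Proof:** We checked the invariants for a push in B2, and a pop preserves them. Consider a round, and let $N'$ be the union of the sets on the stack after that step. The set $L$ of the round contains $N'$, and its target is outside $N'$. So no new mark is inside $N'$. The cut values of subsets of $N'$ are unchanged, and the invariants persist.

Each round makes a node of $Z$ secure, so there are at most $|V|$ rounds. After a push, Case B applies again, so there is no pop before the next round. Hence at most $|V|$ pushes occur without an intervening round. There are no more pops than pushes, which gives the bound on the number of steps.

The procedure stops only when the stack is empty and there is no admissible set. Then $Z$ contains no good set. A tied set leaves the stack only by being closed.

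Statement (a) follows from (6), since the marks of an open round lie in $\delta(U)$. Statement (b) was proved in Case A and in B2. ∎

**Proof of Theorem 1.2:** Run the procedure, and let $H_1,\dots,H_k$ be given by Lemma 3.2 for the final marking. By Lemmas 3.3 and 3.2(b), every set closed in some round lies within one component of each $(V,H_i)$.

Suppose a component $C$ of some $(V,H_i)$ is good. It is not contained in the final set $Z$, so it contains a secure node. By Lemma 3.2(a), it has a mark among its edges. Choose such a mark $e$ whose round $r$ is as small as possible.

By Lemma 3.2(a) again, no node of $C$ is $(r-1)$-secure. Thus $C\subseteq Z$ just before round $r$. Every tied set on the stack at that moment is eventually closed, so $C$ splits none of them. Therefore $C$ was admissible just before round $r$.

Let $y$ be the target of round $r$. By Lemma 3.3, $y$ is $r$-secure and $e$ is inside an $r$-tight set containing $y$. Lemma 3.2(b) gives $y\in C$. If the round is open, this contradicts Lemma 4.3(a). If it closes $Y$, then $Y\subseteq C$, which contradicts Lemma 4.3(b).

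So all components are bad. Delete the artificial loops and take a spanning forest of each $(V,H_i)$. The components do not change, and by Claim 2.1 the forests cover $\mathcal G$. ∎

**Proof of Theorem 1.4:** Let $\mathcal G=\{A:f(A)=1\}$. It is uncrossable because $f$ is skew supermodular, and it has the disjointness property because $f$ is maximal. Take $2kx_e$ copies of each edge $e$. This graph is Eulerian, and $d(A)\ge2k$ for all $A\in\mathcal G$. Theorem 1.2 gives $k$ disjoint forests. A forest contains at most one copy of each edge, so the forests define the required vectors $h_i\in\{0,1\}^E$.

For the running time, note that the graph has at most $2k|E|$ edges and each round adds at most $k$ loops. The procedure only asks whether a set is good, or whether a superset of $N$ is contained in a good subset of $Z$. Each such question is one oracle call.

A deficient set that contains a given node and lies within a given set can be found, if one exists, by a minimum cut computation. This implements the security tests and Lemma 3.3. It also finds the minimal set $Y$ in B2: while some $u\in K-N$ admits a deficient subset of $(N\cup K)-u$ that is not contained in $N$, replace $K$ by that subset.

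Finally, each candidate splitting in the proof of Theorem 3.1 can be tested with one minimum cut computation per terminal. The other steps of that proof are reachability computations. ∎

### 4.3 Integer-Valued Downward Monotone Functions

We use the matroid union theorem [17, Chapter 42]. For matroids on a common ground set $S$ with rank functions $r_1,\dots,r_p$, the largest total size of disjoint sets $I_1,\dots,I_p$, with $I_q$ independent in the $q$-th matroid, is

$$\min_{F\subseteq S}\Bigl(|S-F|+\sum_{q=1}^p r_q(F)\Bigr).$$

The following lemma treats all connectivity thresholds at once.

**Lemma 4.4** *For every Eulerian graph $G=(V,E)$ and every $p$, there are disjoint edge sets $T_1,\dots,T_p$ such that each component of $(V,T_q)$ contains a nonempty set $X$ with $d(X)<2q$.*

**Proof:** We use induction on $|V|$. If $|V|=1$, take empty sets. Otherwise let $\mu(X)=\min_{v\in X}d(\{v\})/2$. Choose an inclusion-minimal set $K$ with $|K|\ge2$ and $d(K)\le2\mu(K)$. One exists because $V$ qualifies. Every nonempty proper subset $X$ of $K$ has $d(X)\ge2\mu(X)$.

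Let $v_0\in K$ attain $\mu(K)$, and put

$$R_q=\{v_0\}\cup\{v\in K:d(\{v\})<2q\}.$$

We claim that $G[K]$ has disjoint edge sets $I_1,\dots,I_p$ such that every component of $(K,I_q)$ meets $R_q$.

Let $S$ be the edge set of $G[K]$. For the $q$-th matroid, take the graphic matroid of $G[K]$ with the nodes of $R_q$ identified. Its rank function is $r_q(F)=|K|-|R_q|-c_q(F)$, where $c_q(F)$ counts the components of $(K,F)$ that miss $R_q$. By the matroid union theorem, it suffices to show that $|S-F|\ge\sum_q c_q(F)$ for every $F\subseteq S$.

This is clear if $(K,F)$ is connected. Otherwise let $\mathcal P$ be its partition into components. A part $X$ can miss $R_q$ only if $q\le\mu(X)$. The part containing $v_0$ has $\mu(X)=\mu(K)$ and misses no $R_q$. Hence

$$\sum_q c_q(F)\le\sum_{X\in\mathcal P}\mu(X)-\mu(K)\le\frac12\Bigl(\sum_{X\in\mathcal P}d(X)-d(K)\Bigr).$$

The last expression counts the edges between different parts, none of which is in $F$. This proves the claim.

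Contract $K$, obtain $T_1',\dots,T_p'$ by induction, and set $T_q=T_q'\cup I_q$. Let $C$ be a component of $(V,T_q)$.

If $C$ avoids $K$, it is a component of $T_q'$ and has the required property. Suppose $C$ meets $K$. If $q>\mu(K)$, then $C$ contains a node of $R_q$, and every such node has degree less than $2q$. If $q\le\mu(K)$, then $R_q=\{v_0\}$, so $I_q$ connects $K$. In this case $C$ arises from a component of $T_q'$ by undoing the contraction. The set $X$ given by induction keeps its cut when the contraction is undone. ∎

**Proof of Theorem 1.5:** Let $R$ be the largest value of $f$. Apply Lemma 4.4, with $p=kR$, to the graph with $2kx_e$ copies of each edge $e$. Let $h_i(e)$ be the number of copies of $e$ in

$$T_i\cup T_{k+i}\cup\dots\cup T_{(R-1)k+i}.$$

Then $\sum_i h_i\le2kx$.

Let $A$ be a set with $f(A)\ge1$. By downward monotonicity, every nonempty $X\subseteq A$ has $d(X)\ge2kf(A)$. So for $q\le kf(A)$, no component of $(V,T_q)$ lies within $A$, and $T_q$ has an edge in $\delta(A)$. Each $h_i$ receives $f(A)$ of these sets $T_q$. Therefore $h_i(\delta(A))\ge f(A)$. ∎

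## 5 Conclusions

We have proved the conjecture of Chekuri and Shepherd, with the optimal factor 2, for all maximal $\{0,1\}$ skew supermodular functions. We have not settled it without maximality. That hypothesis lets us check a solution one component at a time (Claim 2.1), and it also underlies Lemmas 4.1 and 4.2. For a general uncrossable family, a union of bad components may be good, and the markings of Section 3 do not control such unions.

Two narrower questions also remain. The first is whether the decomposition in Theorem 1.4 can be found in time polynomial in $\log k$, using only an oracle for the values of $f$. The second is whether the vectors in Theorem 1.5 can be chosen in $\{0,1\}^E$ when $x\in[0,1]^E$.
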